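\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\T}{\intercal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Layered Control of Partially Observed Linear Systems:\\ A Short Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation functions certify that the lower layer of a control architecture can follow the layer above it. Stamouli, Tsiamis, and Pappas constructed such a function for two linear Gaussian systems that satisfy standard matching conditions and are observed through steady-state Kalman filters. We give a shorter, self-contained proof of their theorem, with the same function, controller, and constants. Treating the two layers as one system, we check by induction that a single cross moment stays zero. The theorem then follows from the Pythagorean identity and one use of convexity. No result from filtering theory is invoked. For bounded deterministic inputs, the initial states and noises need only be mutually independent with finite second moments. When they are also Gaussian, the same computation covers bounded feedback from past outputs.
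\end{abstract}

\section{Introduction}
In a layered architecture, commands are designed on one model and executed on another. Simulation functions \cite{girard2009} bound the resulting output error before the architecture is deployed. When each layer sees its state only through noisy measurements, the controller acts on estimates, while the error to be bounded still involves the true states.

Stamouli, Tsiamis, and Pappas \cite{source} addressed this difficulty with simulation functions defined on state estimates. Their main result \cite[Theorem~2]{source} gives an explicit quadratic function for linear Gaussian layers with steady-state Kalman filters. Its proof begins with five facts about the estimation errors and innovations of the two filters. Two of these facts rest on the orthogonality theory of the Kalman filter, which Gaussianity upgrades to independence. The proof then expands a quadratic form, bounds its cross term by the Cauchy--Schwarz and Young inequalities, and rescales a matrix inequality.

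In this paper, we show that much less is needed. It is enough that the joint estimation error be orthogonal to \emph{one} vector, the current gap between the two estimates. The formula for the Kalman gain carries this relation from each time step to the next. Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~2]{source}, with its exact constants, from this one invariant. The proof involves no observation histories, no optimality property of the filter, and no Gaussian distributions. Its deterministic part is a single convexity inequality.
\item As a by-product, for deterministic input sequences the theorem holds for all mutually independent initial states and noises with the prescribed means and covariances.
\item In the Gaussian case, we extend the argument to higher-layer controllers that map past outputs into the input set. An example shows that the constants can fail if the current output is used too.
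\end{itemize}

The proofs are collected in Appendix~\ref{app:proofs}, and the main theorem is proved entirely within Appendix~\ref{app:main}. For completeness, we also prove the two auxiliary statements that accompany it in \cite{source}, Theorem~\ref{thm:tracking} and Lemma~\ref{lem:MK}. The main proof uses neither.
\medskip

\noindent{\bf Related work.} Quadratic simulation functions with a linear interface and the matching conditions used below go back to Girard and Pappas \cite{girard2009}. Discrete-time versions for fully observed systems appear in \cite{multirate} without noise and in \cite[Theorem~5.1]{lavaei2017} with noise. The latter proof also bounds cross terms by the Cauchy--Schwarz and Young inequalities. Under partial observations, the work in \cite{lesser2015} uses an observer as a fully observed abstraction of the plant, and the work in \cite{haesaert2015} places an observer in the interface.

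The tools we use are classical. The orthogonality of error and estimate, and the fact that it is a second-order property, are due to Kalman \cite{kalman1960}; see also \cite{anderson2005}. Propagating a joint covariance of state and estimate is a familiar device, used recently in covariance steering \cite{qi2026}. Our treatment of feedback is the usual argument behind the separation principle; see \cite{maity2019} for a related argument under quantized feedback. The convexity inequality is equivalent to the weighted Young inequality.

Closest to this paper is the proof in \cite[Appendix~A.3]{source}, the only earlier proof of the theorem that we know. We keep its recursion for the gap between the estimates and its splitting of the two mean squares. We replace the probabilistic facts that justify this splitting and the estimates that follow it.
\medskip

\noindent{\bf Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\mathbb{I}$ for an identity matrix, and $\norm{z}_M^2:=z^\T Mz$. For square-integrable random vectors, $\xi\perp\eta$ means $\E[\xi\eta^\T]=0$. If $\xi\perp\eta$ and their dimensions agree, expanding the square gives the Pythagorean identity:
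\begin{equation}\label{eq:pyth}
\E\norm{\xi+\eta}_M^2=\E\norm{\xi}_M^2+\Tr\big(M\,\E[\eta\eta^\T]\big).
\end{equation}

\section{Problem Formulation}\label{sec:problem}
The higher layer $\Sigma^{(1)}$ and the lower layer $\Sigma^{(2)}$ evolve as:
\begin{equation*}
x_{t+1}^{(i)}=f^{(i)}(x_t^{(i)},u_t^{(i)})+w_t^{(i)},\qquad y_t^{(i)}=h^{(i)}(x_t^{(i)})+v_t^{(i)},
\end{equation*}
with $x_t^{(i)}\in\R^{n_i}$, $u_t^{(i)}\in\R^{m_i}$, and $y_t^{(i)}\in\R^p$. All maps in this paper are measurable. The noises $w_t^{(i)}$ and $v_t^{(i)}$ are centered, with covariances $\Sigma_w^{(i)}$ and $\Sigma_v^{(i)}$. The state $x_0^{(i)}$ has mean $\mu_0^{(i)}$ and covariance $\Sigma_0^{(i)}$. The vectors $x_0^{(i)},w_t^{(i)},v_t^{(i)}$, for $i=1,2$ and $t\ge0$, are mutually independent.

In \cite{source}, these vectors are also Gaussian, which we assume only where stated. The independence of the two initial states from each other is implicit there. It is used in fact (i) of the proof in \cite{source}, and the theorem fails if it is simply dropped (see Section~\ref{sec:cases}).

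Each layer runs an observer with gain $L_t^{(i)}$:
\begin{equation}\label{eq:observer}
\hx_{t+1}^{(i)}=f^{(i)}(\hx_t^{(i)},u_t^{(i)})+L_t^{(i)}\big(y_t^{(i)}-h^{(i)}(\hx_t^{(i)})\big),\qquad \hx_0^{(i)}=\mu_0^{(i)}.
\end{equation}
The higher-layer inputs lie in a compact set $\mathcal{U}^{(1)}\subseteq\R^{m_1}$, and $u_{\max}^{(1)}:=\max_{u\in\mathcal{U}^{(1)}}\norm{u}$. As in the proof in \cite{source}, an \emph{input sequence} is an arbitrary deterministic sequence in $\mathcal{U}^{(1)}$. Inputs generated by feedback are treated in Proposition~\ref{prop:feedback}.

\begin{problem}[Layered Control under Partial Observations \cite{source}]\label{prob}
Find a controller $u_t^{(2)}=\pi^{(2)}(u_t^{(1)},\hx_t^{(1)},\hx_t^{(2)})$ and a computable $\varepsilon$ such that every input sequence yields:
\begin{equation}\label{eq:goal}
\sup_{t\ge0}\E\norm{y_t^{(1)}-y_t^{(2)}}\le\varepsilon.
\end{equation}
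\end{problem}

\section{Layered Control via Stochastic Simulation Functions}
We first recall the certificate that \cite{source} uses to solve Problem~\ref{prob}.

\begin{definition}[Stochastic Simulation Function \cite{source}]
Given $V:\R^{n_1}\times\R^{n_2}\to\R_+$, write $V_t:=V(\hx_t^{(1)},\hx_t^{(2)})$. We call $V$ a stochastic simulation function of $\Sigma^{(1)}$ by $\Sigma^{(2)}$, with controller $\pi^{(2)}$ and scalars $\rho\in(0,1)$ and $\alpha\ge0$, if for every input sequence and every $t\ge0$:
\begin{subequations}\label{eq:SF}
\begin{align}
\E\norm{h^{(1)}(x_t^{(1)})-h^{(2)}(x_t^{(2)})}^2&\le\E[V_t],\label{eq:SF1}\\
\E[V_{t+1}]&\le\rho\,\E[V_t]+\alpha.\label{eq:SF2}
\end{align}
\end{subequations}
\end{definition}

Requiring $\alpha>0$, as in \cite{source}, defines the same class of functions, since $\alpha$ can always be increased.

\begin{theorem}[Output Tracking Guarantee \cite{source}]\label{thm:tracking}
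If $V$ is a stochastic simulation function with scalars $\rho$ and $\alpha$, then its controller achieves \eqref{eq:goal} for every input sequence, with:
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\max\Big\{V(\mu_0^{(1)},\mu_0^{(2)}),\frac{\alpha}{1-\rho}\Big\}+\Tr\big(\Sigma_v^{(1)}+\Sigma_v^{(2)}\big)}.
\end{equation}
\end{theorem}

It remains to construct $V$, which is the content of the main theorem.

\section{Stochastic Simulation Functions for Linear Systems via Second Moments}
From now on, $f^{(i)}(x,u)=A^{(i)}x+B^{(i)}u$ and $h^{(i)}(x)=C^{(i)}x$. The observers \eqref{eq:observer} are steady-state Kalman filters. For our purposes, this means only that $L_t^{(i)}=L^{(i)}$ is constant and that some $\Sigma_e^{(i)}\succeq0$ satisfies:
\begin{subequations}
\begin{align}
L^{(i)}\Sigma_\nu^{(i)}&=A^{(i)}\Sigma_e^{(i)}C^{(i)\T},\qquad\text{where }\ \Sigma_\nu^{(i)}:=C^{(i)}\Sigma_e^{(i)}C^{(i)\T}+\Sigma_v^{(i)},\label{eq:gain}\\
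\Sigma_e^{(i)}&=(A^{(i)}-L^{(i)}C^{(i)})\Sigma_e^{(i)}(A^{(i)}-L^{(i)}C^{(i)})^\T+\Sigma_w^{(i)}+L^{(i)}\Sigma_v^{(i)}L^{(i)\T}.\label{eq:riccati}
\end{align}
\end{subequations}
These are the gain formula and the Riccati equation. The next two assumptions are those of \cite{source}.

\begin{assumption}\label{ass:ss}
Both filters start in steady state, that is, $\Sigma_0^{(i)}=\Sigma_e^{(i)}$.
\end{assumption}

\begin{assumption}\label{ass:match}
The pair $(A^{(2)},B^{(2)})$ is stabilizable, and $P\in\R^{n_2\times n_1}$ and $Q\in\R^{m_2\times n_1}$ solve the matching conditions:
\begin{equation}\label{eq:match}
C^{(2)}P=C^{(1)},\qquad PA^{(1)}=A^{(2)}P+B^{(2)}Q.
\end{equation}
\end{assumption}

Stabilizability serves only to ensure that the parameters of the main theorem exist.

\begin{lemma}[\cite{multirate,source}]\label{lem:MK}
If $(A^{(2)},B^{(2)})$ is stabilizable, then some $K\in\R^{m_2\times n_2}$, $M\succ0$, and $\lambda\in(0,1)$ satisfy:
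\begin{equation}\label{eq:MK}
C^{(2)\T}C^{(2)}\preceq M,\qquad (A^{(2)}+B^{(2)}K)^\T M(A^{(2)}+B^{(2)}K)\preceq(1-\lambda)M.
\end{equation}
\end{lemma}

For any $R\in\R^{m_2\times m_1}$, the lower-layer controller of \cite{source} is:
\begin{equation}\label{eq:controller}
u_t^{(2)}=Ru_t^{(1)}+Q\hx_t^{(1)}+K(\hx_t^{(2)}-P\hx_t^{(1)}).
\end{equation}
We can now state the main theorem. Its Gaussian case is \cite[Theorem~2]{source}.

\begin{theorem}[Stochastic Simulation Functions for Linear Layers]\label{thm:main}
Consider linear layers with steady-state Kalman filters, whose initial states and noises are mutually independent with the moments given in Section~\ref{sec:problem}. Let Assumptions~\ref{ass:ss} and~\ref{ass:match} hold, and let $K$, $M\succ0$, and $\lambda\in(0,1)$ satisfy \eqref{eq:MK}. Set $S:=\sum_{i=1}^2C^{(i)}\Sigma_e^{(i)}C^{(i)\T}$. Then:
\begin{equation*}
V(\hx^{(1)},\hx^{(2)})=\norm{\hx^{(2)}-P\hx^{(1)}}_M^2+\Tr(S)
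\end{equation*}
is a stochastic simulation function of $\Sigma^{(1)}$ by $\Sigma^{(2)}$, with controller \eqref{eq:controller}, $\rho=\frac{1-\lambda}{1-\lambda/2}$, and:
\begin{subequations}
\begin{align}
\alpha={}&\frac{2}{\lambda}\norm{M^{1/2}(B^{(2)}R-PB^{(1)})}^2(u_{\max}^{(1)})^2+\frac{\lambda}{2-\lambda}\Tr(S)\\
&+\norm{M^{1/2}PL^{(1)}(\Sigma_\nu^{(1)})^{1/2}}_F^2+\norm{M^{1/2}L^{(2)}(\Sigma_\nu^{(2)})^{1/2}}_F^2.\label{eq:alpha2}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}[Proof Interpretation]
The next gap between the estimates is a drift plus a multiple of the innovation. The next estimation error is orthogonal to the drift by induction, and to the innovation by \eqref{eq:gain}. It is therefore orthogonal to the next gap. Consequently, the noise terms $\Tr(S)$ and \eqref{eq:alpha2} arise from exact identities. The factors $1/(1-\lambda/2)$ and $2/\lambda$ are the reciprocals of two convex weights.
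\end{remark}

The discussion in \cite{source} also applies the theorem when $\Sigma^{(1)}$ runs in closed loop. Bounded feedback generally makes the estimates non-Gaussian, so this needs an argument beyond the appeal to joint Gaussianity made there. The following proposition supplies it. It covers, in particular, every $\mathcal{U}^{(1)}$-valued function of $\hx_t^{(1)}$, such as a saturated Linear Quadratic Gaussian controller.

\begin{proposition}\label{prop:feedback}
In the setting of Theorem~\ref{thm:main}, let the initial states and noises be Gaussian. Let each $u_t^{(1)}$ be a $\mathcal{U}^{(1)}$-valued function of the outputs of the two layers at times $0,\dots,t-1$. Then \eqref{eq:SF} holds with the same $V$, $\rho$, and $\alpha$, and \eqref{eq:goal} holds with $\varepsilon$ from \eqref{eq:eps}.
\end{proposition}

\section{Case Studies}\label{sec:cases}
Two variants of a scalar example explain the restrictions made above. Take identical Gaussian layers with $A^{(i)}=B^{(i)}=C^{(i)}=\Sigma_w^{(i)}=1$, $\Sigma_v^{(i)}=\Sigma_0^{(i)}=2$, and $\mu_0^{(i)}=0$. Then $\Sigma_e^{(i)}=2$, $\Sigma_\nu^{(i)}=4$, and $L^{(i)}=1/2$. Choose $P=M=1$, $Q=R=0$, $K=-1$, $\lambda=1/2$, and $\mathcal{U}^{(1)}=[-1/4,1/4]$. This gives $V_0=\Tr(S)=4$, $\rho=2/3$, and $\alpha=1/4+4/3+2$.

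\subsection{Dependent Initial States}
Let $x_0^{(2)}=-x_0^{(1)}$, which leaves both marginal laws unchanged. Then $\E|x_0^{(1)}-x_0^{(2)}|^2=8>V_0$, so \eqref{eq:SF1} fails.

\subsection{Feedback from the Current Output}
Keep the initial states independent, and let $u_0^{(1)}=\sign(y_0^{(1)})/4$. The outputs $y_0^{(1)}$ and $y_0^{(2)}$ are independent $\mathcal{N}(0,4)$ variables, and $\hx_1^{(2)}-\hx_1^{(1)}=(y_0^{(2)}-y_0^{(1)})/2-u_0^{(1)}$. Hence:
\begin{equation*}
\E[V_1]=4+2+\tfrac1{16}+\tfrac14\E|y_0^{(1)}|=6+\tfrac1{16}+\tfrac{1}{\sqrt{2\pi}}>6+\tfrac14=\rho V_0+\alpha.
\end{equation*}
Thus \eqref{eq:SF2} fails with these constants, and time $t-1$ cannot be replaced by time $t$ in Proposition~\ref{prop:feedback}.

\section{Future Work}
Theorem~\ref{thm:main} allows non-Gaussian noise and Proposition~\ref{prop:feedback} allows nonlinear feedback, but we have not treated the two together. In that setting the input may be correlated with the estimation error, and it would be useful to quantify the effect on $\alpha$. Another question is whether an approximate form of our invariant holds for suitable nonlinear observers.

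\appendix
\bigskip
\noindent\textbf{\Large Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:tracking}}\label{app:tracking}
Let $\gamma$ be the maximum in \eqref{eq:eps}. Since $V_0\le\gamma$ and $\rho\gamma+\alpha\le\gamma$, induction on \eqref{eq:SF2} gives $\E[V_t]\le\gamma$ for all $t$. The noises $v_t^{(1)}$ and $v_t^{(2)}$ are centered and independent of each other and of the states at time $t$. By \eqref{eq:pyth} and \eqref{eq:SF1}:
\begin{equation*}
\big(\E\norm{y_t^{(1)}-y_t^{(2)}}\big)^2\le\E\norm{y_t^{(1)}-y_t^{(2)}}^2\le\gamma+\Tr\big(\Sigma_v^{(1)}+\Sigma_v^{(2)}\big)=\varepsilon^2.\tag*{$\square$}
\end{equation*}

\subsection{Proof of Lemma~\ref{lem:MK}}
Choose a stabilizing $K$, and then $\lambda\in(0,1)$ so small that $G:=(A^{(2)}+B^{(2)}K)/\sqrt{1-\lambda}$ has spectral radius below one. The Lyapunov series $M:=\sum_{k\ge0}(G^k)^\T(\mathbb{I}+C^{(2)\T}C^{(2)})G^k$ converges and satisfies $M=\mathbb{I}+C^{(2)\T}C^{(2)}+G^\T MG$. This gives $M\succ0$ and both parts of \eqref{eq:MK}.\hfill$\square$

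\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix an input sequence. Dropping the layer superscript will mean stacking vectors and placing matrices block diagonally, as in $x_t=(x_t^{(1)},x_t^{(2)})$ and $A=\diag(A^{(1)},A^{(2)})$. Equations \eqref{eq:gain} and \eqref{eq:riccati} then hold without superscripts. Put $J:=[\,-P\ \ \mathbb{I}\,]$, $F:=A^{(2)}+B^{(2)}K$, and $D:=B^{(2)}R-PB^{(1)}$. Define the error, innovation, gap, and drift:
\begin{equation*}
e_t:=x_t-\hx_t,\qquad \nu_t:=Ce_t+v_t,\qquad z_t:=J\hx_t,\qquad d_t:=Fz_t+Du_t^{(1)}.
\end{equation*}
By \eqref{eq:controller} and \eqref{eq:match}, we have $J(A\hx_t+Bu_t)=d_t+(A^{(2)}P+B^{(2)}Q-PA^{(1)})\hx_t^{(1)}=d_t$. The observer $\hx_{t+1}=A\hx_t+Bu_t+L\nu_t$ thus gives:
\begin{equation}\label{eq:rec}
e_{t+1}=Ae_t+w_t-L\nu_t,\qquad z_{t+1}=d_t+JL\nu_t.
\end{equation}

\textbf{The invariant.} We claim that, for every $t$:
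\begin{equation}\label{eq:inv}
e_t\text{ is centered with covariance }\Sigma_e,\quad\text{and}\quad e_t\perp z_t.
\end{equation}
This holds at $t=0$ by Assumption~\ref{ass:ss}, since the initial states are independent and $z_0$ is deterministic. Suppose it holds at time $t$. Then $e_t,w_t,v_t$ are centered and independent, so $\nu_t$ and $e_{t+1}=(A-LC)e_t+w_t-Lv_t$ are centered, and \eqref{eq:gain}, \eqref{eq:riccati}, and \eqref{eq:rec} give:
\begin{equation}\label{eq:moments}
\E[\nu_t\nu_t^\T]=\Sigma_\nu,\qquad \E[e_{t+1}e_{t+1}^\T]=\Sigma_e,\qquad \E[e_{t+1}\nu_t^\T]=A\Sigma_eC^\T-L\Sigma_\nu=0.
\end{equation}
Each of $e_t,w_t,v_t$ is orthogonal to constants and to $z_t$ (the noises by independence), and hence to $d_t$. So are their linear combinations $\nu_t$ and $e_{t+1}$. Thus $e_{t+1}$ is orthogonal to both terms of $z_{t+1}$ in \eqref{eq:rec}. This proves \eqref{eq:inv}, and along the way \eqref{eq:moments} and $\nu_t\perp d_t$, for all $t$.

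\textbf{Condition \eqref{eq:SF1}.} By \eqref{eq:match}, $C^{(2)}J=[\,-C^{(1)}\ \ C^{(2)}\,]$. Hence $C^{(2)}x_t^{(2)}-C^{(1)}x_t^{(1)}=C^{(2)}z_t+C^{(2)}Je_t$, and the last term has covariance $S$. Since $e_t\perp z_t$, \eqref{eq:pyth} and \eqref{eq:MK} yield:
\begin{equation*}
\E\norm{C^{(2)}x_t^{(2)}-C^{(1)}x_t^{(1)}}^2=\E\norm{C^{(2)}z_t}^2+\Tr(S)\le\E\norm{z_t}_M^2+\Tr(S)=\E[V_t].
\end{equation*}

\textbf{Condition \eqref{eq:SF2}.} Since $\nu_t\perp d_t$, \eqref{eq:pyth} and \eqref{eq:rec} yield:
\begin{equation}\label{eq:step}
\E\norm{z_{t+1}}_M^2=\E\norm{d_t}_M^2+\norm{M^{1/2}JL\Sigma_\nu^{1/2}}_F^2.
\end{equation}
Split into its two block columns, the last term is \eqref{eq:alpha2}. With $\theta:=\lambda/2$, convexity of $\norm{\cdot}_M^2$ and \eqref{eq:MK} give:
\begin{align*}
\norm{d_t}_M^2=\Big\lVert(1-\theta)\frac{Fz_t}{1-\theta}+\theta\,\frac{Du_t^{(1)}}{\theta}\Big\rVert_M^2
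&\le\frac{\norm{Fz_t}_M^2}{1-\theta}+\frac{\norm{Du_t^{(1)}}_M^2}{\theta}\\
&\le\rho\norm{z_t}_M^2+\frac{2}{\lambda}\norm{M^{1/2}D}^2(u_{\max}^{(1)})^2.
\end{align*}
Insert this in \eqref{eq:step} and add $\Tr(S)=\rho\Tr(S)+\frac{\lambda}{2-\lambda}\Tr(S)$ to both sides. The result is \eqref{eq:SF2}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:feedback}}
We keep the notation of Appendix~\ref{app:main} and set $Y_t:=(y_0,\dots,y_{t-1})$. The recursions \eqref{eq:rec} hold pathwise for any inputs. The vectors $\hx_t$, $z_t$, and $d_t$ are functions of $Y_t$, and the last two are square integrable because $\mathcal{U}^{(1)}$ is bounded.

In place of \eqref{eq:inv}, we claim that $e_t\sim\mathcal{N}(0,\Sigma_e)$ is independent of $Y_t$. This holds at $t=0$, where $Y_0$ is empty. If it holds at time $t$, then $e_t,w_t,v_t,Y_t$ are mutually independent. The linear image $(e_{t+1},\nu_t)$ of $(e_t,w_t,v_t)$ is therefore centered, Gaussian, and independent of $Y_t$. By the computation \eqref{eq:moments}, its covariance is $\diag(\Sigma_e,\Sigma_\nu)$. Hence $e_{t+1},\nu_t,Y_t$ are mutually independent. Since $y_t=C\hx_t+\nu_t$, the claim follows at time $t+1$.

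In particular, $e_t\perp z_t$ and $\nu_t\perp d_t$, and $e_t$ and $\nu_t$ are centered with covariances $\Sigma_e$ and $\Sigma_\nu$. These are the only probabilistic facts used to verify \eqref{eq:SF1} and \eqref{eq:SF2} above. Finally, $v_t$ is still independent of $x_t$, so the argument of Appendix~\ref{app:tracking} gives \eqref{eq:goal}.\hfill$\square$

\end{document}
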